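# A Short Derivation of the Autoconceptor Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conceptors are matrices that filter the state of a recurrent neural network. When they adapt to the states they filter, they follow a cubic matrix differential equation. The central proposition of Jaeger's report on conceptors lists all $N^2$ eigenvalues of the Jacobian at any fixed point of this equation. Its proof divides the entries of the Jacobian into twelve regions with further subcases. Here the full proposition is read off from one formula, the image of a rank-one matrix under the Jacobian. The argument also shows which eigenvalues persist when the state correlations depend on the conceptor. A separate short argument gives the report's key logical result, that Boolean abstraction coincides with the Löwner ordering.

**Notes on the structure of this report.** Sections 1 and 2 give context and notation, Section 3 states the results, and Section 4 proves them. The main result is Proposition 1. To check it, only Sections 3.1 and 4.1 are needed.

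## 1 Overview

**Scientific context.** Jaeger [1] introduced conceptors to connect neural dynamics with logic. On the dynamical side, his Proposition 15 gives the Jacobian spectrum at the fixed points of autoconceptor adaptation. It explains why the nonzero singular values of a stable autoconceptor cannot lie below $1/2$. This is the result that [1] calls central, and I take it as the main theorem. (The only statement there headed "Theorem" is quoted from Fan and Pall [2], and is not needed here.) On the logical side, his Proposition 14 identifies abstraction with the Löwner ordering. Numbering refers to Revision 4 of [1].

**Summary of contribution.** I prove the main theorem for every rank, every aperture $0<\alpha<\infty$ and every positive semidefinite correlation matrix, with no genericity assumption. The tools are the spectral theorem and the product rule. As a by-product, rank-deficient fixed points turn out to be non-isolated, under a nondegeneracy condition, even when the correlation matrix depends on the conceptor. I also reprove the abstraction result and the Boolean laws without limits of matrices. No result of [1] is assumed.

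## 2 Introduction

### 2.1 Motivation

The only earlier proof of the main theorem that I know is in [1, Section 5.10]. Later work on adaptive conceptors [3, 4] refers to [1] for the analysis of the adaptation rule.

That proof vectorizes the equation, changes coordinates by a Kronecker product, and computes the four-index entries of the Jacobian. The entries fall into twelve regions. Two regions are worked out, in nine subcases, and the results for all twelve are collected in a table of thirteen types of nonzero entries. A permutation of rows and columns then exposes the eigenvalues.

Three ingredients of the proof below are Jaeger's: the argument that a fixed point $C$ is symmetric, the use of its eigenvectors $u_m$, and the final reading of a block triangular matrix with $2\times2$ blocks. The simplification is to obtain the triangular form without computing the entries. The correlation matrix $Q$ enters the Jacobian only through the vectors $CQu_m$. These lie in the range of $C$, which gives triangularity. The fixed-point equation determines those that matter for the diagonal blocks, which gives the eigenvalues.

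For the logical part I represent a conceptor by a quadratic form that may take the value $\infty$. This device is known from the parallel addition of matrices [5], which Mazure [6] treated by convex duality. I only apply it to conceptors.

### 2.2 Mathematical Preliminaries

All matrices are real. I write $A'$ for the transpose, $A^\dagger$ for the pseudoinverse and $\mathcal R(A)$ for the range. Projectors are orthogonal. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite (the Löwner ordering). A *conceptor* is a symmetric $N\times N$ matrix $C$ with $0\le C\le I$.

The Jacobian of a map between matrices is treated as a linear map on the space of all $N\times N$ matrices, symmetric or not. Its eigenvalues are counted with algebraic multiplicity.

## 3 Theory and Demonstrations

### 3.1 The Spectrum at a Fixed Point

Fix a positive semidefinite $N\times N$ matrix $Q$ and an aperture $0<\alpha<\infty$, and put $a=\alpha^{-2}$. The averaged adaptation dynamics is
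$$
\dot X=F(X):=(I-X)XQX'-aX. \tag{1}
$$
As in the linearization in [1], $Q$ is held constant.

**Proposition 1** (main theorem; [1, Proposition 15]). *Let $C$ be a fixed point of (1) of rank $k$, with nonzero singular values $s_1,\dots,s_k$. Then $C$ is a conceptor, all $s_l<1$, and the eigenvalues of the Jacobian $J$ of $F$ at $C$ are:*

1. *$0$, taken $k(N-k)$ times;*
2. *$-a$, taken $N(N-k)$ times;*
3. *$a(1-2s_l)/(1-s_l)$, for $1\le l\le k$;*
4. *for each pair $1\le m<l\le k$, the two numbers*
$$
\frac a2\left(\frac{s_l}{s_m-1}+\frac{s_m}{s_l-1}\pm\sqrt{\left(\frac{s_l}{s_m-1}-\frac{s_m}{s_l-1}\right)^2+4}\right).
$$

See Section 4.1 for the proof.

The stability conclusions of [1] follow. If some $s_l<1/2$, item 3 gives a positive eigenvalue. If all $s_l>1/2$, the numbers in item 3 are negative. So are those in item 4, because the two fractions $p,q$ occurring there are both below $-1$, so that $(p-q)^2+4<(p+q)^2$.

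### 3.2 Example: Two Neurons

Take $a=1$, let every entry of $Q$ be $16/3$, and let $C=\operatorname{diag}(3/4,0)$. This is a fixed point of rank one. In the basis of matrix units $E_{11},E_{12},E_{21},E_{22}$, the Jacobian is
$$
\begin{pmatrix}-2&2&0&0\\0&-1&1&1\\0&0&0&4\\0&0&0&-1\end{pmatrix}.
$$
The general case has the same shape, with each matrix unit replaced by a group of matrix units.

### 3.3 Correlations That Depend on the Conceptor

In a running network, $Q$ depends on $X$. Jaeger leaves the effect of this dependence open and suggests, heuristically, that it makes the fixed points isolated [1, Section 3.14.4]. The proof of Proposition 1 shows that the dependence affects only one diagonal block of the Jacobian.

**Proposition 2.** *In (1), let $Q=Q(X)$ be positive semidefinite and continuously differentiable near a fixed point $C$ of rank $k$.*

1. *The Jacobian at $C$ preserves the $k^2$-dimensional space spanned by the matrices $uv'$ with $u,v\in\mathcal R(C)$. If $K$ is its restriction to this space, the characteristic polynomial of the Jacobian is*
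$$
\lambda^{k(N-k)}(\lambda+a)^{N(N-k)}\det(\lambda I-K).
$$
2. *If $K$ is invertible, the fixed points near $C$ form a $C^1$ manifold of dimension $k(N-k)$. In particular, $C$ is then not isolated if $0<k<N$.*

See Section 4.2 for the proof.

### 3.4 Boolean Operations and Abstraction

For conceptors $A,B$, with $P$ the projector on $\mathcal R(A)\cap\mathcal R(B)$, the operations of [1] are
$$
\neg A=I-A,\qquad A\wedge B=\big(P(A^\dagger+B^\dagger-I)P\big)^\dagger,\qquad A\vee B=\neg(\neg A\wedge\neg B).
$$
For $\gamma\in[0,\infty]$, the *aperture adaptation* $\varphi(A,\gamma)$ keeps the eigenvectors of $A$ and the eigenvalues $0$ and $1$. It replaces every other eigenvalue $s$ by $s/(s+\gamma^{-2}(1-s))$, read as $0$ for $\gamma=0$ and as $1$ for $\gamma=\infty$.

**Proposition 3** (compare [1, Propositions 10–14]). *Let $A,B$ be conceptors.*

1. *The operations $\wedge,\vee$ yield conceptors, are commutative and associative, and obey both de Morgan rules. For $\wedge$, the matrix $I$ is neutral and $0$ is absorbing. For $\vee$ these roles are exchanged.*
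2. *The following are equivalent: (i) $A\le B$; (ii) $A=B\wedge C$ for some conceptor $C$; (iii) $B=A\vee C$ for some conceptor $C$. In (ii) one may take $C=(P(A^\dagger-B^\dagger+I)P)^\dagger$, with $P$ the projector on $\mathcal R(A)$.*
3. *The map $\varphi$ is nondecreasing in both arguments, and for $\beta,\gamma\in[0,\infty]$,*
$$
\begin{aligned}
\neg\varphi(A,\gamma)&=\varphi(\neg A,\gamma^{-1}),\\
\varphi(A,\gamma)\wedge\varphi(B,\gamma)&=\varphi(A\wedge B,\gamma),\\
\varphi(A,\gamma)\wedge\varphi(A,\beta)&=\varphi\big(A,(\gamma^{-2}+\beta^{-2})^{-1/2}\big).
\end{aligned}
$$

The aperture laws for $\vee$ follow by negation. See Section 4.3 for the proof.

### 3.5 Final Summary and Outlook

Of the $N^2$ eigenvalues, $N^2-k^2$ are determined by the rank and the aperture alone, whether or not $Q$ depends on the conceptor. For constant $Q$, the other $k^2$ come from blocks of size one and two. For a concrete reservoir they also involve the derivative of $Q(X)$, which is not computed here.

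## 4 Proofs

### 4.1 Proof of Proposition 1 (Section 3.1)

*The fixed point.* Put $R=CQC'\ge0$. The equation $F(C)=0$ says $C(R+aI)=R$. Hence $C=R(R+aI)^{-1}$ is symmetric with eigenvalues in $[0,1)$. Choose an orthonormal basis with $Cu_m=s_mu_m$, where $s_m=0$ for $m>k$, and put
$$
w_m=CQu_m\in\mathcal R(C)=\operatorname{span}(u_1,\dots,u_k).
$$
Since $0=F(C)u_m=s_m\big((I-C)w_m-au_m\big)$, we have
$$
w_m=\frac{a}{1-s_m}\,u_m\qquad(m\le k). \tag{2}
$$

*The Jacobian.* The product rule gives
$$
J(H)=(H-CH-HC)QC+(I-C)CQH'-aH.
$$
On the basis $E_{lm}=u_lu_m'$ this reads
$$
\boxed{\,J(E_{lm})=(1-s_l-s_m)\,u_lw_m'+(I-C)w_m\,u_l'-aE_{lm}.\,} \tag{3}
$$
The first two terms are combinations of the $E_{lj}$ and $E_{jl}$ with $j\le k$. For $m\le k$, inserting (2) gives
$$
J(E_{lm})=aE_{ml}+\frac{a\,s_l}{s_m-1}\,E_{lm}. \tag{4}
$$

*The eigenvalues.* Order the basis in four groups.

| Group | Indices | Size | $J(E_{lm})$ | By |
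|---|---|---|---|---|
| I | $l,m\le k$ | $k^2$ | in the span of I | (4) |
| II | $l\le k<m$ | $k(N-k)$ | $-aE_{lm}$ plus terms from I | (3) |
| III | $m\le k<l$ | $k(N-k)$ | $aE_{ml}$, a term from II | (4) |
| IV | $l,m>k$ | $(N-k)^2$ | $-aE_{lm}$ plus terms from II and III | (3) |

So $J$ is block triangular, and its diagonal blocks on II, III and IV are $-aI$, $0$ and $-aI$. This gives items 1 and 2.

On group I, equation (4) shows that $E_{ll}$ is an eigenvector with eigenvalue $a(1-2s_l)/(1-s_l)$, which is item 3. For $m<l\le k$, it shows that $J$ acts on the plane spanned by $E_{lm},E_{ml}$ as
$$
a\begin{pmatrix}p&1\\1&q\end{pmatrix},\qquad p=\frac{s_l}{s_m-1},\quad q=\frac{s_m}{s_l-1}.
$$
The eigenvalues are $\frac a2\big(p+q\pm\sqrt{(p-q)^2+4}\big)$, which is item 4. ∎

### 4.2 Proof of Proposition 2 (Section 3.3)

*Claim 1.* Apply Section 4.1 to the constant matrix $Q(C)$. Letting $Q$ vary adds the term $C(I-C)\,dQ_C(H)\,C$ to $J(H)$, where $dQ_C$ is the derivative of $Q$ at $C$. This term lies in the span of group I. The triangular form and the last three diagonal blocks are therefore unchanged.

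*Claim 2.* Work in the basis $u_1,\dots,u_N$, so that $C=\operatorname{diag}(S,0)$ with $S$ invertible of size $k$. For $T\in\mathbb R^{k\times k}$ near $S$ and $Y\in\mathbb R^{(N-k)\times k}$ near $0$, put
$$
Z=\begin{pmatrix}I\\Y\end{pmatrix},\qquad X=ZTZ'.
$$
Since $(I-X)X=X(I-X)$,
$$
F(X)=Z\,\Phi(Y,T)\,Z',\qquad \Phi(Y,T)=TZ'(I-X)Q(X)ZT'-aT.
$$
As $Z$ is injective, $F(X)=0$ is equivalent to $\Phi(Y,T)=0$. The derivative of $\Phi$ with respect to $T$ at $(0,S)$ is $K$. By the implicit function theorem, the zeros of $\Phi$ near $(0,S)$ form a $C^1$ graph $T=T(Y)$. The map $Y\mapsto ZT(Y)Z'$ has the smooth left inverse $X\mapsto X_{21}X_{11}^{-1}$, in block notation. Its image is thus a manifold of fixed points of dimension $k(N-k)$.

It remains to show that every fixed point $X$ near $C$ lies on this manifold. By Section 4.1, $X$ is symmetric. By (2), a nonzero eigenvalue $s$ of $X$ with unit eigenvector $u$ satisfies $s(1-s)\,u'Q(X)u=a$. Since $Q$ is bounded near $C$, such eigenvalues stay away from zero. Continuity of eigenvalues now gives $\operatorname{rank}X=k$, so $X_{22}=X_{21}X_{11}^{-1}X_{21}'$. Hence $X=ZTZ'$ with $T=X_{11}$ near $S$ and $Y=X_{21}X_{11}^{-1}$ near $0$. ∎

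### 4.3 Proof of Proposition 3 (Section 3.4)

Define the *cost* of a conceptor $C$ by
$$
q_C(x)=\begin{cases}x'(C^\dagger-I)x,&x\in\mathcal R(C),\\ \infty,&\text{otherwise.}\end{cases}
$$
In an orthonormal eigenbasis of $C$ it equals $\sum_i(1/s_i-1)x_i^2\ge0$, with $1/0=\infty$ and $\infty\cdot0=0$. The cost determines $\mathcal R(C)$ and the restriction of $C^\dagger$ to it, so it determines $C$. We need two observations.

**(a)** *Let $P$ project on a subspace $\mathcal S$, and let $D$ be symmetric with $x'Dx\ge0$ on $\mathcal S$. Then $(P(D+I)P)^\dagger$ is a conceptor whose cost is $x'Dx$ on $\mathcal S$ and $\infty$ elsewhere.*

Indeed, $P(D+I)P$ vanishes on $\mathcal S^\perp$ and has eigenvalues at least $1$ on $\mathcal S$.

**(b)** *$A\le B$ if and only if $q_A\ge q_B$.*

For every conceptor $C$, maximizing coordinate by coordinate in an eigenbasis gives
$$
\|x\|^2+q_C(x)=\sup_y\,(2x'y-y'Cy),\qquad y'Cy=\sup_x\,\big(2x'y-\|x\|^2-q_C(x)\big).
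$$
The first formula yields "only if", and the second yields "if".

*Claim 1.* Apply (a) with $\mathcal S=\mathcal R(A)\cap\mathcal R(B)$ and $D=A^\dagger+B^\dagger-2I$. It shows that $A\wedge B$ is a conceptor and that
$$
q_{A\wedge B}=q_A+q_B. \tag{5}
$$
The laws for $\wedge$ are now laws of addition, since $q_I=0$ and $q_0$ is infinite away from the origin. The de Morgan rules and the laws for $\vee$ follow from the definition of $\vee$ and $\neg\neg A=A$.

*Claim 2.* By (5) and (b), (ii) implies (i). Conversely, let $A\le B$, so that $q_A\ge q_B$. On $\mathcal R(A)$ both costs are finite, and their difference $x'(A^\dagger-B^\dagger)x$ is nonnegative. Apply (a) with $\mathcal S=\mathcal R(A)$ and $D=A^\dagger-B^\dagger$. This gives the stated conceptor $C$, and $q_B+q_C=q_A$ holds everywhere. Hence $A=B\wedge C$. Finally, (i) is equivalent to $\neg B\le\neg A$, hence to $\neg B=\neg A\wedge\neg C$ for some conceptor $C$, which is (iii).

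*Claim 3.* For $0<s<1$, aperture adaptation multiplies $1/s-1$ by $\gamma^{-2}$, and negation replaces it by its reciprocal. The eigenvalues $0$ and $1$ are fixed by aperture adaptation and exchanged by negation. This proves the first identity.

For $t,r\in[0,\infty]$, let $t\cdot r$ be $r$ if $r\in\{0,\infty\}$, and the usual product otherwise. This product is additive and nondecreasing in each factor, and
$$
q_{\varphi(A,\gamma)}=\gamma^{-2}\cdot q_A.
$$
The other two identities now follow from (5), and monotonicity follows from (b). ∎
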